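# Tight Quantum Query Bounds for Online Truncated Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated gradient descent trains a sparse linear predictor on $T$ examples of dimension $d$ in time $O(Td)$. Lim, Qiu, Rebentrost, and Wang (2024) gave a quantum version that estimates the prediction and the sparsity penalty in every round, with a stated running time of $\tilde O(T^{5/2}\sqrt d)$. They asked whether the worse dependence on $T$ can be avoided. We show that, for these outputs, it cannot. For logistic regression, the support vector machine, and least squares, the quantum query complexity is $\tilde\Theta(\min\{Td,\,WT^{5/2}\sqrt d\})$, where $W\ge1$ bounds the Euclidean norm of the iterates. Their running time is therefore optimal for bounded iterates and unattainable in general. With an infinite truncation threshold, the complexity drops to $\tilde\Theta(\min\{Td,\,T^2\sqrt d\})$. For $d\le W^2T$, even the predictions alone admit no polynomial speedup. The lower bounds come from an uncertainty relation showing that quantum counting cannot be amortized over questions that arrive online.

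## 1 Introduction

Logistic regression, the support vector machine (SVM), and least squares all predict a label $y$ from an inner product $w\cdot x$. When there are many features, one wants most entries of $w$ to vanish. The truncated gradient method of Langford, Li, and Zhang [LLZ09] encourages this while processing one example at a time. After each gradient step, it pulls every weight of magnitude at most $\theta$ toward zero.

**The online learning framework.** In round $t$, the learner receives an example $x^{(t)}\in\mathbb R^d$, predicts with its current weights $w^{(t)}$, sees the label, and updates the weights. The regret bound of [LLZ09] compares the learner's loss plus a sparsity penalty with that of a fixed vector. The learner's side of the bound is determined by two numbers per round, the *prediction* and the *penalty*:
$$
\hat y^{(t)}=w^{(t)}\cdot x^{(t)},\qquad
q^{(t+1)}=\sum_{j=1}^d |w_j^{(t+1)}|\;I\big(|w_j^{(t+1)}|\le\theta\big).
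$$

Lim, Qiu, Rebentrost, and Wang [LQRW24] estimate both numbers to additive error $1/(2\sqrt T)$ on a quantum computer. Their algorithm never stores the weights. Its stated cost $\tilde O(T^{5/2}\sqrt d)$ is a product of four factors:

- $T$ for the number of rounds;
- $T$ for recomputing one weight from the history;
- $\sqrt T$ for the accuracy;
- $\sqrt d$ for summing over coordinates.

Consecutive rounds repeat almost the same computation, so one might expect to remove at least one factor. The first open question in [LQRW24] asks whether this trade-off between $T$ and $d$ is necessary.

**Main contribution.** We prove that the whole product is necessary for these outputs, unless it is cheaper to read the entire input. The lower bounds allow unlimited quantum memory and computation. Table 1 lists the results, which hold for each of the three losses.

*Table 1: Query complexity up to logarithmic factors, when $\|w^{(t)}\|_2\le W$ for all $t$.*

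| Outputs in each round | Upper bound | Lower bound |
|---|---|---|
| Prediction and penalty | $\min\{Td,\ WT^{5/2}\sqrt d\}$ | $\min\{Td,\ WT^{5/2}\sqrt d\}$ |
| Prediction and penalty, $\theta=\infty$ | $\min\{Td,\ T^2\sqrt d\}$ | $\min\{Td,\ T^2\sqrt d\}$ |
| Prediction only | $\min\{Td,\ WT^{3/2}(\sqrt d+T)\}$ | $\min\{Td,\ W^2T^2\}$ |

For $W=O(1)$, the exponent $5/2$ is optimal, and the advantage over reading the input begins at $d\approx T^3$. For soft thresholding ($\theta=\infty$), the bound of [LQRW24] can be improved by a factor $\sqrt T$ and no more. The last row shows that a bound $\tilde O(T\sqrt d)$ cannot hold for all $T$ and $d$, even if the penalties are dropped.

These are lower bounds for following truncated gradient descent, in the worst case over its parameters. They do not apply to every learner with small regret.

**Techniques.** A finite threshold can store a bit. A weight slightly above $\theta$ stays there, while a weight slightly below $\theta$ decays to zero. We use $\Theta(T)$ examples to make each weight record a majority bit $b_j\in\{\pm1\}$ that is hard to compute. Later examples force the learner to estimate signed counts $\sum_jA_jb_j$ for fresh random signs $A_j$.

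Known lower bounds give the cost of one count. The difficulty is to show that the costs of $\Theta(T)$ counts of the same bits add up. They do not add up when all the questions are available together: multivariate mean estimation then saves a factor $\sqrt T$ (Remark 5.1). The proof must use the order of arrival.

We hold the hidden input in superposition and pair each signed count with a conjugate observable. For random signs, this observable is small, whatever the learner did before seeing them. One query increases it only slightly. An uncertainty relation forces it to be large once the count is known accurately, unless the learner has already spent enough queries to read a constant fraction of the input.

**Applications.** Under the assumptions of [LQRW24], the iterates can have norm of order $T^{1/4}$ for logistic regression and the SVM, and of order $\sqrt T$ for least squares. In high dimension, the worst-case complexities are therefore $\tilde\Theta(T^{11/4}\sqrt d)$ and $\tilde\Theta(T^3\sqrt d)$, respectively. So the query bounds stated in that paper need an additional hypothesis on the iterates.

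The counting theorem also applies outside learning. Estimating $M$ observables of a state to error $\varepsilon$ takes $\Omega(\min\{M/\varepsilon,1/\varepsilon^2\})$ calls to its preparation circuit when the observables arrive one at a time. When they are given together, $\tilde O(\sqrt M/\varepsilon)$ calls suffice [HWM+22].

## 2 Related Work

Recomputing weights from the history was used before [LQRW24] in quantum algorithms for classification [LCW19] and for the Sparsitron [RHR+21]. Existing lower bounds in this area concern a single final output. Examples are the $\Omega(\sqrt d)$ bound for classification [LCW19], and the bounds $\Omega(\sqrt d/\varepsilon^{3/2})$ for Lasso and $\Omega(d/\varepsilon)$ for Ridge [CdW23]. Recent nearly linear lower bounds for convex optimization [Chi26, ACF+26] use different oracles. We know of no earlier lower bound for the round-by-round task of [LQRW24].

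Nayak and Wu [NW99] proved the optimal lower bound for one approximate count, and adversary composition [HLS07] handles counts of bits that are themselves hard to compute. Cornelissen, Hamoudi, and Jerbi [CHJ22] and Huggins et al. [HWM+22] studied many means requested together. Challenges revealed after preprocessing appear in quantum time–space trade-offs for function inversion [CGLQ20].

Our proof uses the superposition of inputs and the majority relation from Ambainis's adversary method [Amb02]. One of its two progress measures is an analogue of the database size in Zhandry's compressed oracle [Zha19]. Its last step is a bounded form of Robertson's inequality [Rob29] for collective spin operators, familiar from spin squeezing [KU93]. The new part is their combination into a lower bound that charges each online question separately.

Our soft-thresholding algorithm estimates differences over dyadic time intervals. This idea comes from continual counting [DNPR10] and difference estimators [WZ21].

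## 3 Preliminaries

**Notations.** We write $[d]=\{1,\dots,d\}$ and $I(\cdot)$ for the indicator of a condition. The vector $\mathbf 1_B$ is the indicator of $B\subseteq[d]$, and $\mathbf 1=\mathbf 1_{[d]}$. A tilde on asymptotic notation hides polylogarithmic factors. We assume that $T$ and $d$ exceed an absolute constant.

**Quantum computational model.** Query complexity is the worst-case total number of oracle calls. An algorithm may keep quantum memory between rounds and may divide its queries among rounds adaptively. For time bounds, an arithmetic operation has unit cost, as in [LQRW24].

**Truncated gradient descent.** Fix a threshold $\theta\in(0,\infty]$ and a gravity $g\ge0$, and put
$$
\eta=1/\sqrt T,\qquad \epsilon=\eta/2,\qquad \alpha=g\eta .
$$
The truncation map acts on each coordinate by
$$
\mathcal T(v)=\begin{cases}\operatorname{sign}(v)\max\{|v|-\alpha,0\},&|v|\le\theta,\\ v,&|v|>\theta.\end{cases}
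$$
As in [LQRW24, Lemma 4.5], the weights are driven by the learner's own estimates $\tilde y^{(t)}$:
$$
w^{(1)}=0,\qquad w^{(t+1)}=\mathcal T\big(w^{(t)}+\eta\,a^{(t)}x^{(t)}\big).
$$
Omitting the round index, the coefficient is
$$
a=\frac{2y}{1+e^{y\tilde y}}\ \ \text{(logistic)},\qquad
a=y\,I(y\tilde y<1)\ \ \text{(SVM)},\qquad
a=2(y-\tilde y)\ \ \text{(least squares)}.
$$
These are the learning rate and accuracies of [LQRW24] for examples of norm at most $1$. For the SVM, we take the learning rate used in the proof of their Theorem 5.2.

## 4 Quantum Algorithm

### 4.1 Quantum input and output model

**Data Input 1.** In round $t$, the learner can query $|s,j\rangle|\bar0\rangle\mapsto|s,j\rangle|x_j^{(s)}\rangle$ for $s\le t$ and $j\in[d]$. Our algorithm uses only classical values of $s$, as in [LQRW24]. Our lower bounds also allow superpositions over $s$.

In round $t$, the learner outputs $\tilde y^{(t)}$, receives $y^{(t)}$, and then outputs $\tilde q^{(t+1)}$. It solves the **full task** if, with probability at least $2/3$,
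$$
|\tilde y^{(t)}-\hat y^{(t)}|\le\epsilon\quad\text{and}\quad|\tilde q^{(t+1)}-q^{(t+1)}|\le\epsilon\qquad\text{for all }t\in[T].
$$
The **prediction task** requires only the first inequality.

The adversary may choose examples and labels using the predictions published so far. It must respect the following assumption as long as those predictions are accurate. Its behavior after an inaccurate prediction does not affect the success probability.

**Assumption 1.** For every $t$:

1. $\|x^{(t)}\|_2\le1$.
2. For logistic regression and the SVM, $y^{(t)}\in\{\pm1\}$. For least squares, $|y^{(t)}-\hat y^{(t)}|\le1$.
3. $\|w^{(t)}\|_2\le W$.

The first two conditions are those of [LQRW24], with their constants set to $1$. The third is automatic when $W$ is large enough.

**Lemma 4.1.** *Suppose that conditions 1 and 2 hold and the predictions are accurate. Then $|a^{(t)}|\le3$ and $\|w^{(t)}\|_2\le W_{\max}$, where $W_{\max}=2T^{1/4}$ for logistic regression and the SVM, and $W_{\max}=3\sqrt T$ for least squares.*

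From now on, $1\le W\le W_{\max}$. The proofs for this section are in Appendix A.

### 4.2 Quantum subroutines

**Fact 1 ([LQRW24, Lemma 4.5]).** Given the earlier predictions and labels, the entry $w_j^{(t)}$ can be computed in superposition over $j$ with $\tilde O(T)$ queries and time.

**Fact 2 (Mean estimation [Mon15]).** Suppose that measuring the output of a unitary circuit gives a real random variable $\xi$ with $\mathbb E\xi^2\le\sigma^2$. Then $\mathbb E\xi$ can be estimated to error $\varepsilon$, with failure probability $\delta$, using $\tilde O((1+\sigma/\varepsilon)\log(1/\delta))$ calls to the circuit and its inverse.

**Fact 3 (Uniform amplification [GSLW19, Theorem 30 of the full version]).** Suppose that a circuit prepares a state whose flagged component is the vector $\phi$. Let $\gamma>1$ satisfy $\gamma\|\phi\|_2\le1/2$, and let $0<\zeta<1/2$. With $O(\gamma\log(\gamma/\zeta))$ calls to the circuit and its inverse, one can prepare a state whose flagged component is $\beta\gamma\phi$, where $|\beta-1|\le\zeta$.

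**Lemma 4.2 (Sums and inner products).** *The following estimates can be obtained with failure probability at most $1/(6T)$.*

1. *If $\|v\|_2\le V$, then $\sum_jv_j$ can be estimated to error $\varepsilon$ with $\tilde O(1+V\sqrt d/\varepsilon)$ evaluations of entries of $v$.*
2. *The prediction $\hat y^{(t)}$ can be estimated to error $\epsilon$ in time $\tilde O(W\sqrt T(\sqrt d+T))$.*

With soft thresholding, the iterates move slowly, however large the gravity is.

**Lemma 4.3 (Slow movement).** *If $\theta=\infty$ and the hypotheses of Lemma 4.1 hold, then $\|w^{(t+1)}-w^{(t)}\|_2=O(\eta\sqrt{\log T})$ for every $t$.*

### 4.3 Quantum algorithm for truncated gradient descent

**Algorithm 1.** Set $\tilde q^{(1)}=0$. For $t=1,\dots,T$:

1. Output $\tilde y^{(t)}$ using Lemma 4.2(2), and receive $y^{(t)}$.
2. If $\theta<\infty$, estimate $q^{(t+1)}$ to error $\epsilon$ using Lemma 4.2(1), and output the estimate.
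3. If $\theta=\infty$, let $\tau$ be the largest power of two dividing $t$. Estimate $q^{(t+1)}-q^{(t+1-\tau)}$ to error $\epsilon/(1+\log_2T)$ using Lemma 4.2(1). Output this estimate plus $\tilde q^{(t+1-\tau)}$.

**Theorem 4.4 (Upper bounds).** *For each of the three losses:*

1. *The prediction task can be solved in time $\tilde O(\min\{Td,\ WT^{3/2}(\sqrt d+T)\})$.*
2. *The full task can be solved in time $\tilde O(\min\{Td,\ WT^{5/2}\sqrt d\})$.*
3. *If $\theta=\infty$, the full task can be solved in time $\tilde O(\min\{Td,\ T^2\sqrt d\})$.*

The algorithm of [LQRW24] also prepares a quantum state encoding the weights in each round. Their method for this costs $\tilde O(T^2\sqrt d)$ in total, so it can be included in parts 2 and 3.

## 5 Query Complexity Lower Bounds

The proofs for this section are in Appendix B.

### 5.1 Online counting

Let $n$ be odd, let $k=(n+1)/2$, and let $\mathcal D$ be the set of strings in $\{\pm1\}^n$ whose entries sum to $\pm1$. A hidden matrix $z\in\{\pm1\}^{n\times d}$ has independent columns, each uniform in $\mathcal D$. Write $z_s$ for row $s$, and $b_j\in\{\pm1\}$ for the sum of column $j$. An algorithm has quantum query access to the entries of $z$.

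A *challenge* is a uniform vector $A\in\{\pm1\}^d$, independent of everything before it and given explicitly. An answer is *correct* if it is within $\Delta$ of $A\cdot b$.

**Lemma 5.1 (One challenge after preprocessing).** *An algorithm that makes at most $Q_1$ queries before receiving a challenge, and at most $Q_2$ afterwards, is correct with probability at most*
$$
\frac{2(Q_1+Q_2)}{kd}+\frac{\Delta+2}{\sqrt d}+\frac{2Q_2(\Delta+2)}{kd}.
$$

**Theorem 5.2 (Online counting).** *Let $1\le\Delta\le\sqrt d/30$. Suppose that an algorithm receives $M$ challenges and must answer each before seeing the next. If each answer is correct with probability at least $1/2$, then its query complexity is*
$$
\Omega\big(nd\,\min\{1,\ M/\Delta\}\big).
$$

**Corollary 5.3 (Online expectation values).** *Let $\varepsilon>0$ be sufficiently small. Suppose that $M$ observables of norm at most $1$ arrive one at a time, and that each expectation in a state $U|\bar0\rangle$ must be estimated on arrival, to error $\varepsilon$ with probability at least $1/2$. This requires $\Omega(\min\{M/\varepsilon,1/\varepsilon^2\})$ calls to $U$ and $U^\dagger$ in the worst case, even for diagonal observables chosen non-adaptively.*

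For such observables, the better of repeated amplitude estimation and classical sampling matches this bound.

In the rest of this section, $R=1$ for the SVM and least squares, and $R=\lceil\log_2(Td)\rceil$ for logistic regression. We assume $d\ge900$ and $T\ge C_0R^2$ for a sufficiently large absolute constant $C_0$. For the SVM, all the hard input sequences are fixed in advance. For the other two losses, the adversary uses the published predictions to control the step lengths.

### 5.2 Lower bound for a finite threshold

**Theorem 5.4.** *For each of the three losses and every $1\le W\le W_{\max}$, there are finite $\theta,g>0$ for which the full task requires*
$$
\Omega\big(R^{-5/2}\min\{Td,\ WT^{5/2}\sqrt d\}\big)
$$
*quantum queries.*

Taking $W=1$ shows that the running time of [LQRW24] is optimal for bounded iterates, up to logarithmic factors.

Taking $W=W_{\max}$ removes the promise on the iterates. For $d\ge T^4$, the complexity is then $\tilde\Theta(T^{11/4}\sqrt d)$ for logistic regression and the SVM, and $\tilde\Theta(T^3\sqrt d)$ for least squares. Hence no algorithm can meet both the accuracies and the query bounds of [LQRW24, Theorems 5.1–5.3] under the assumptions stated there. The factor $W$ is lost in the additive-error version of their Lemma 4.3(i), whose cost is taken to be independent of the size of the vector. This does not affect their derivation of regret bounds from accurate estimates.

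**Remark 5.1 (The order of arrival matters).** Suppose that the penalties could all be reported after round $T$. By [CHJ22], if a random vector satisfies $\mathbb E\|\xi\|_2^2\le\sigma^2$, then all coordinates of its mean can be estimated to error $\epsilon$ with $\tilde O(1+\sigma/\epsilon)$ calls to a circuit sampling it. Choose $j$ uniformly and put $\xi_t=d\,|w_j^{(t+1)}|\,I(|w_j^{(t+1)}|\le\theta)$. Then $\sigma^2\le dTW^2$, and one sample costs $\tilde O(T)$. For $d\ge T$, the total cost including predictions is $\tilde O(WT^2\sqrt d)$. No argument that ignores the deadlines can therefore prove Theorem 5.4.

### 5.3 Lower bound for soft thresholding

When $\theta=\infty$, both the truncation and the penalty are continuous. A quadratic dependence on $T$ is still necessary.

**Theorem 5.5.** *Let $\theta=\infty$ and $0\le g\le1/(Td)$. For each of the three losses, even with $W=1$, the full task requires $\Omega(R^{-2}\min\{Td,\ T^2\sqrt d\})$ quantum queries.*

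### 5.4 Lower bound for predictions alone

**Theorem 5.6.** *For each of the three losses and every $1\le W\le W_{\max}$, there are finite $\theta,g>0$ for which the prediction task requires $\Omega(R^{-2}\min\{Td,\ W^2T^2\})$ quantum queries.*

Thus there is no polynomial speedup for $d\le T$, even with bounded iterates. Under the assumptions of [LQRW24], this range extends to $d\le T^{3/2}$ for logistic regression and the SVM, and to $d\le T^2$ for least squares.

For least squares, Theorem 4.4(1) shows that this range is sharp. In that case, $p=2$ is the smallest exponent for which $\tilde O(T^p\sqrt d)$ queries give the predictions for all $T$ and $d$.

## 6 Discussion and Conclusion

We have determined, up to logarithmic factors, the quantum query complexity of reporting the predictions and penalties of truncated gradient descent. In the worst case over the threshold and gravity, one of two simple strategies is optimal: store all the weights, or recompute them from the history in every round.

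The exponent $5/2$ comes from reporting the penalty at the accuracy specified in [LQRW24]. An application that needs only predictions can use the smaller bound of Theorem 4.4(1). Our upper and lower bounds for that task do not match when $d\gg W^2T$.

Two further questions remain. One is the complexity for each fixed pair $(\theta,g)$, since our hard instances choose these parameters depending on $T$ and $d$. The other is whether the bounds for logistic regression and least squares hold for input sequences fixed in advance, as they do for the SVM.

## References

- [ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.
- [CdW23] Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.
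- [CGLQ20] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- [Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [CHJ22] A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019. Full version: arXiv:1806.01838.
- [HLS07] P. Høyer, T. Lee, and R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.
- [HWM+22] W. Huggins, K. Wan, J. McClean, T. O'Brien, N. Wiebe, and R. Babbush. Nearly optimal quantum algorithm for estimating multiple expectation values. *Phys. Rev. Lett.* 129, 2022.
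- [KU93] M. Kitagawa and M. Ueda. Squeezed spin states. *Phys. Rev. A* 47, 1993.
- [LCW19] T. Li, S. Chakrabarti, and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*, 2019.
- [LLZ09] J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *JMLR* 10, 2009.
- [LQRW24] D. Lim, Y. Qiu, P. Rebentrost, and Q. Wang. Quantum algorithm for sparse online learning with truncated gradient descent. arXiv:2411.03925.
- [Mon15] A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A* 471, 2015.
- [NW99] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.
- [RHR+21] P. Rebentrost, Y. Hamoudi, M. Ray, X. Wang, S. Yang, and M. Santha. Quantum algorithms for hedging and the learning of Ising models. *Phys. Rev. A* 103, 2021.
- [Rob29] H. P. Robertson. The uncertainty principle. *Phys. Rev.* 34, 1929.
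- [WZ21] D. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*, 2021.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 4.1

Truncation never increases the magnitude of a coordinate. For least squares, $|a|\le2(1+\epsilon)\le3$, so the norm is at most $3\eta T=3\sqrt T$.

For the other two losses, $|a|\le2$ and $a\tilde y\le1$, so $a\hat y\le1+\eta$. One round increases $\|w\|_2^2$ by at most $2\eta(1+\eta)+4\eta^2$. The total is at most $2\sqrt T+6\le4\sqrt T$. ∎

### A.2 Proof of Lemma 4.2

For part 1, apply Fact 2 to $\xi=dv_j$ with $j$ uniform. Its mean is $\sum_jv_j$, and its second moment is at most $dV^2$.

For part 2, write $x=x^{(t)}$ and $w=w^{(t)}$. Two queries and a controlled rotation prepare a state with flagged component $x/\sqrt d$. Apply Fact 3 with $\gamma=\sqrt d/2$ and $\zeta=\epsilon/(10W)$. A measurement now gives the flagged outcome $j$ with probability $\beta^2x_j^2/4$. Set $\xi=4w_j/x_j$ on that outcome, and $\xi=0$ on unflagged outcomes. Then
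$$
\mathbb E\xi=\beta^2\,w\cdot x,\qquad \mathbb E\xi^2\le4\beta^2W^2 .
$$
The bias is at most $3\zeta W\le\epsilon/2$. By Fact 1, the circuit costs $\tilde O(\sqrt d+T)$. Fact 2 with error $\epsilon/2$ calls it $\tilde O(W\sqrt T)$ times. ∎

### A.3 Proof of Lemma 4.3

Let $v^{(s)}=\eta a^{(s)}x^{(s)}$, so that $\|v^{(s)}\|_2\le3\eta$, and put $v^{(s)}=0$ for $s\le0$. Let $r_j\in[0,\alpha]$ be the magnitude removed from coordinate $j$ by truncation in round $t$.

Let $t-i+1$ be the last round, up to $t$, that starts with $w_j=0$. Each of the rounds $t-i+1,\dots,t-1$ ends with $w_j\ne0$, so truncation removes exactly $\alpha$ in each of them. Hence
$$
0\le|w_j^{(t+1)}|\le\sum_{s=t-i+1}^t|v_j^{(s)}|-(i-1)\alpha-r_j,
\qquad\text{and so}\qquad
r_j\le\frac1i\sum_{s=t-i+1}^t|v_j^{(s)}| .
$$
For $0\le\ell\le\lceil\log_2T\rceil$, define the vector $m_\ell$ by $m_{\ell,j}=2^{-\ell}\sum_{t-2^\ell<s\le t}|v_j^{(s)}|$. Then $\|m_\ell\|_2\le3\eta$. Rounding $i$ up to a power of two gives $r_j\le2\max_\ell m_{\ell,j}$. Therefore
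$$
\|r\|_2^2\le4\sum_\ell\|m_\ell\|_2^2=O(\eta^2\log T).
$$
Finally, $\|w^{(t+1)}-w^{(t)}\|_2\le\|v^{(t)}\|_2+\|r\|_2$. ∎

### A.4 Proof of Theorem 4.4

The exact classical algorithm takes time $O(Td)$. Algorithm 1 makes $2T$ estimates, and all are accurate with probability at least $2/3$. Part 1 follows from Lemma 4.2(2).

Step 2 sums a vector of norm at most $W$. It uses $\tilde O(W\sqrt{Td})$ evaluations, each of cost $\tilde O(T)$. Summing over rounds proves part 2 for finite $\theta$. For $\theta=\infty$, part 2 follows from part 3.

Step 3 sums the vector with entries $|w_j^{(t+1)}|-|w_j^{(t+1-\tau)}|$. By Lemma 4.3, its norm is $\tilde O(\tau\eta)$, so the step costs $\tilde O(T\tau\sqrt d)$. The values of $\tau$ sum to $O(T\log T)$. Each output is a sum of at most $1+\log_2T$ estimated differences, so its error is at most $\epsilon$.

For $d\ge T^2$, the predictions also cost $\tilde O(T^2\sqrt d)$, because $W\le3\sqrt T$. For $d<T^2$, use the classical algorithm. This proves part 3. ∎

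## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 5.1

Defer all measurements, and pad the two phases to exactly $Q_1$ and $Q_2$ queries. Hold $z$ in an input register $(\mathbb C^{\mathcal D})^{\otimes d}$, initially in the uniform superposition. Measuring this register and the answer register at the end gives the true joint distribution of input and answer.

We use the equivalent phase form of the oracle. A query $O$ multiplies $|s,j,e\rangle|z\rangle$ by $(z_{s,j})^e$, where $e\in\{0,1\}$. All other gates act trivially on the input register.

**Operators on one column.** Join two strings of $\mathcal D$ if they differ in exactly one position. This graph is $k$-regular, and every edge joins a string of sum $1$ to a string of sum $-1$. Let $X$ be its adjacency matrix divided by $k$. Let $Z$ be the diagonal matrix of string sums, and let $Y=iXZ$.

Then $XZ=-ZX$ and $Z^2=I$. The three operators are Hermitian with norm at most $1$, the operator $X$ fixes the uniform vector, and
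$$
[Y,Z]=2iX .
$$
A subscript $j$ means that the operator acts on column $j$. Define
$$
H=\sum_j(I-X_j),\qquad P_A=\sum_jA_jY_j .
$$

**Effect of a query.** Let $D_s$ be the diagonal matrix that gives entry $s$ of a string. The commutator $[D_s,X]$ is supported on the edges that flip position $s$. These edges form a matching, and each nonzero entry has magnitude $2/k$. Hence $\|[D_s,X]\|\le2/k$. The same bound holds for $[D_s,Y]=i[D_s,X]Z$.

The query is block diagonal in $(s,j,e)$, and each block acts on at most one column. Therefore
$$
\|[O,H]\|\le2/k,\qquad \|[O,P_A]\|\le2/k. \tag{1}
$$

Let $\psi$ be the state when the challenge arrives, and let $\psi_A$ be the final state. The initial expectation of $H$ is zero, so (1) gives
$$
\langle\psi_A|H|\psi_A\rangle\le2(Q_1+Q_2)/k. \tag{2}
$$
The state $\psi$ does not depend on $A$. Thus $\mathbb E_A\|P_A\psi\|^2=\sum_j\|Y_j\psi\|^2\le d$. For fixed $A$, the later non-query gates commute with $P_A$. By (1), each later query increases the norm of $P_A$ applied to the state by at most $2/k$. Hence
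$$
\mathbb E_A\|P_A\psi_A\|\le\sqrt d+2Q_2/k. \tag{3}
$$

**The uncertainty relation.** Fix $A$. Let $\tilde S$ be the diagonal operator that reads the answer register, and let $E=\sum_jA_jZ_j-\tilde S$ be the error operator. Let $\Pi$ be the projector onto $|E|\le\Delta$, so that the success probability is $p_A=\langle\psi_A|\Pi|\psi_A\rangle$.

Let $f$ clip a real number to the interval $[-\Delta-2,\Delta+2]$. Put
$$
F=f(E),\qquad E_j=E-A_jZ_j,\qquad G_j=\tfrac12\big(f(E_j+1)-f(E_j-1)\big).
$$
The operators $E_j$ and $G_j$ are diagonal and act trivially on column $j$. Since $A_jZ_j$ has eigenvalues $\pm1$,
$$
F=\tfrac12\big(f(E_j+1)+f(E_j-1)\big)+A_jZ_jG_j .
$$
It follows that $[A_jY_j,F]=2iX_jG_j$. Summing over $j$,
$$
[P_A,F]=2i\sum_jX_jG_j. \tag{4}
$$

The function $f$ is nondecreasing and $1$-Lipschitz, so $0\preceq G_j\preceq I$. On a basis state with $|E|\le\Delta$, we have $|E_j\pm1|\le\Delta+2$, and hence $G_j=1$. Thus $G_j\succeq\Pi$. Since $G_j$ commutes with $I-X_j\succeq0$,
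$$
X_jG_j=G_j-(I-X_j)G_j\succeq\Pi-(I-X_j).
$$
Sum this over $j$, and use (4), the Cauchy–Schwarz inequality, and $\|F\|\le\Delta+2$:
$$
d\,p_A-\langle\psi_A|H|\psi_A\rangle
\le\tfrac12\big|\langle\psi_A|[P_A,F]|\psi_A\rangle\big|
\le(\Delta+2)\,\|P_A\psi_A\| .
$$
Average over $A$, substitute (2) and (3), and divide by $d$. ∎

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

Suppose that the algorithm makes at most $Q$ queries in total. For some challenge, the expected number of queries between its arrival and its answer is at most $Q/M$. Stop the algorithm if it tries to make more than $Q_2=\lfloor10Q/M\rfloor$ queries in that interval. By Markov's inequality, this answer is still correct with probability at least $2/5$.

Treat the earlier challenges as internal randomness and apply Lemma 5.1 with $Q_1=Q$. We have $(\Delta+2)/\sqrt d\le1/10$ and $\Delta+3\le4\Delta$, so
$$
\frac3{10}\le\frac{2Q+2Q_2(\Delta+3)}{kd}\le\frac{2Q}{kd}\Big(1+\frac{40\Delta}M\Big).
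$$
Since $k\ge n/2$, the theorem follows.

For the corollary, take $n=1$, $d=\lfloor(30\varepsilon)^{-2}\rfloor$, and $\Delta=\varepsilon d$. Then $1\le\Delta\le\sqrt d/30$ for small $\varepsilon$. A circuit with one query prepares $d^{-1/2}\sum_j|j\rangle|b_j\rangle$. The diagonal observable with value $A_jv$ on $|j\rangle|v\rangle$, for $v\in\{\pm1\}$, has expectation $A\cdot b/d$. The theorem gives the bound $\Omega(\min\{d,M/\varepsilon\})$. ∎

### B.3 Controlling the weights

The remaining proofs solve online counting by running a learner and playing its adversary. Each example entry will be a known function of at most one entry of $z$. A learner query can therefore be simulated with two queries to $z$. We stop the learner if it exceeds its query bound.

In each construction, the following will hold with probability at least $9/10$ over $z$ and the challenges: the adversary respects Assumption 1, and accurate outputs yield correct answers to all challenges. Each challenge is then answered correctly with probability at least $\frac9{10}\cdot\frac23>\frac12$, so Theorem 5.2 applies. We may assume below that the learner's outputs are accurate.

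The learner has some influence on the update through its choice of $\tilde y$. The next lemma limits that influence.

**Lemma B.1.** *Let $w$ be the current weight vector, and let $\|u\|_2\le\eta$. For logistic regression and the SVM, assume also that $|w\cdot u|\le\eta/8$. In one round, while respecting conditions 1 and 2 of Assumption 1, the adversary can force*
$$
w\leftarrow\mathcal T(w+cu),\qquad c\in[3/4,1],
$$
*where $c$ is a known function of the published prediction. For the SVM and least squares, $c=1$.*

*Proof.* For least squares, use $x=u/\eta$ and $y=\tilde y+1/2$. Then $a=1$ and $|y-\hat y|\le1/2+\epsilon\le1$.

For the SVM, use $x=u/\eta$ and $y=1$. Then $|\tilde y|\le1/8+\epsilon\le1/4$, so $a=1$.

For logistic regression, use $x=8u/(9\eta)$ and $y=1$. Again $|\tilde y|\le1/4$, so $a=1-\tanh(\tilde y/2)\in[7/8,9/8]$. Thus $c=8a/9\in[7/9,1]$. ∎

Call such a round a *nudge by $u$*. An *idle round* is a nudge by $0$. All rounds left over at the end of a construction are idle.

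A *push by $u$* consists of $R$ nudges, by $\lambda_1u,\dots,\lambda_Ru$. Here $\lambda_1=1$ and $\lambda_{i+1}=(1-c_i)\lambda_i$, where $c_i$ is the coefficient of the $i$-th nudge. The increments are nonnegative multiples of $u$, and their sum is $(1-\lambda_{R+1})u$.

We call $\lambda_{R+1}u$ the *shortfall*. It is zero for the SVM and least squares. For logistic regression, $\lambda_{R+1}\le4^{-R}\le(Td)^{-2}$. There are at most $T$ pushes, which gives two bounds:

- The $\ell_1$-norms of all shortfalls sum to at most $\eta/2$.
- Pushes with $\|u\|_\infty\le6\alpha$ have total shortfall at most $\alpha/10$ in each coordinate.

The next lemma stores the hidden bits in the weights. Call coordinate $j$ *live* if $b_j=1$, and *dead* otherwise.

**Lemma B.2.** *Let $n$ be the largest odd integer at most $T/(100R)$, and let $c_0=10^{-4}$. Suppose that*
$$
0<\theta\le\frac{c_0W}{\sqrt{Rd}},\qquad\alpha=\theta/n. \tag{5}
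$$

1. *Whenever $\|w\|_\infty\le4\theta$, we have $\|w\|_2\le W$, and Lemma B.1 permits every nudge with $\|u\|_\infty\le6\alpha$.*
2. *For any integer $1\le h\le n$, the adversary can reach the following state within $7nR$ rounds. Every dead weight is exactly $0$, and every live weight is $\theta+h\alpha$ up to the accumulated shortfall.*

*Proof.* Since $T\ge C_0R^2$, we have $n\ge T/(200R)$ and $n\ge20R$. Also, $W\sqrt R\le3\sqrt T$ for all three losses.

For part 1, we have $\|w\|_2\le4\theta\sqrt d\le W$, and
$$
\|u\|_2\le\frac{6\theta\sqrt d}n\le\frac{1200\,c_0W\sqrt R}T\le\eta .
$$
For logistic regression and the SVM, $W^2\le4\sqrt T$, so
$$
|w\cdot u|\le\frac{24\theta^2d}n\le\frac{4800\,c_0^2W^2}T\le\frac\eta8 .
$$

For part 2, use the following five stages. Values are stated up to the shortfall, which is at most $\alpha/10$ in each coordinate.

1. *Lift.* Nudge by $4\alpha\mathbf 1$ until the weights exceed $\theta$. Each round gains at least $2\alpha$, so at most $n$ rounds are needed. All weights have the same known value, in $(\theta,\theta+4\alpha]$. Then use $n$ equal pushes, each of size at most $2\alpha$ per coordinate, to reach $\theta+(n+1)\alpha$.

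2. *Write.* Push by $\alpha z_s$ for $s=1,\dots,n$. All weights stay above $\theta$, so none is truncated. Weight $j$ ends at $\theta+(n+1+b_j)\alpha$.

3. *Separate.* Push $n+1$ times by $-\alpha\mathbf 1$. Live weights stay above $\theta$ and end at $\theta+\alpha$. Without truncation, dead weights would end at $\theta-\alpha$. They can be truncated only during the last two pushes, losing at most $2R\alpha$, so they end in $[0,\theta]$.

4. *Decay.* Play $n$ idle rounds. Dead weights become exactly $0$, and live weights do not change.

5. *Raise.* Push $h-1$ times by $\alpha\mathbf 1$. Every increment is at most $\alpha$, so truncation keeps the dead weights at $0$. Live weights reach $\theta+h\alpha$.

Throughout, $\|w\|_\infty\le4\theta$, so part 1 permits every nudge. The number of rounds is at most $2n+(4n+1)R\le7nR$. ∎

### B.4 Proof of Theorem 5.4

Take $\theta=c_0W/\sqrt{Rd}$, and choose $g$ so that $\alpha=\theta/n$. Apply Lemma B.2 with $h=3$. For a known set $B\subseteq[d]$, let $N_B$ be the number of live coordinates in $B$. We estimate $N_B$ and then restore the weights.

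**Probe.** Nudge by $-5\alpha\mathbf 1_B$, and let $c\in[3/4,1]$ be the resulting coefficient.

- A live weight in $B$ falls to at most $\theta-\frac34\alpha+\frac1{10}\alpha<\theta$. It is truncated to $\theta+(2-5c)\alpha$, up to the shortfall.
- A dead weight in $B$ becomes $-(5c-1)\alpha$.
- A weight outside $B$ is either zero or above $\theta$, and contributes nothing to the penalty.

The reported penalty is therefore within $\epsilon+\eta/2=\eta$ of
$$
\big(\theta+(3-10c)\alpha\big)N_B+(5c-1)\alpha|B| .
$$
Everything here except $N_B$ is known. The coefficient of $N_B$ is at least $\theta-7\alpha\ge\theta/2$. So we obtain $N_B$ to error $2\eta/\theta$.

**Restore.** Push by $(5c+1)\alpha\mathbf 1_B$. The first nudge supplies at least three quarters of this amount. It brings every live weight in $B$ to at least $\theta+3\alpha-\frac32\alpha-\frac1{10}\alpha>\theta$. These weights are not truncated during the push, and they return to $\theta+3\alpha$ up to the shortfall.

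Dead weights have magnitude at most $10\alpha\le\theta$ throughout. Ten idle rounds return them to exactly $0$. All these nudges are permitted by Lemma B.2(1).

**Answering the challenges.** Given $A$, probe and restore each of the sets $B_\pm=\{j:A_j=\pm1\}$. Since
$$
A\cdot b=2(N_{B_+}-N_{B_-})-\sum_jA_j,
$$
we obtain $A\cdot b$ to error $8\eta/\theta$. This takes $2(R+11)\le24R$ rounds and does not use any later challenge. We can thus answer $M=n$ challenges within $31nR\le T$ rounds in total.

Put $\Delta=\max\{1,8\eta/\theta\}$. We have $8\eta/\theta=8\sqrt{Rd}/(c_0W\sqrt T)$, so the assumptions on $T$ and $d$ give $\Delta\le\sqrt d/30$. By Theorem 5.2, the number of queries is
$$
\Omega\Big(\min\Big\{nd,\ \frac{n^2d\,\theta}\eta\Big\}\Big)
=\Omega\Big(\min\Big\{\frac{Td}R,\ \frac{WT^{5/2}\sqrt d}{R^{5/2}}\Big\}\Big).\qquad∎
$$

### B.5 Proof of Theorem 5.5

Let $n$ be the largest odd integer at most $c_1T/R$, where $c_1\le1/180$ is a small absolute constant. Put $\rho=\eta/\sqrt d$.

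For $s=1,\dots,n$, push $60$ times by $\rho z_s$. Then, for each of $M=n$ challenges $A$, push $60$ times by $\rho A$, read the reported penalty, and push $60$ times by $-\rho A$. This takes $180nR\le T$ rounds.

Over the whole run, truncation changes the weights by at most $Td\alpha\le\eta$ in $\ell_1$-norm. Including shortfalls, the weights stay within $\ell_1$-distance $3\eta/2$ of the path they would follow with exact pushes and no truncation. On that path, the weight vector at a reading is $60\rho(b+A)$. Since $|b_j+A_j|=1+A_jb_j$, the reported penalty is within $2\eta$ of
$$
60\rho\,(d+A\cdot b).
$$
This gives $A\cdot b$ to error $\Delta=2\eta/(60\rho)=\sqrt d/30$.

It remains to check that the nudges are permitted. Let $\mu_j$ be the largest absolute value of a prefix sum of column $j$. For every integer $h\ge1$, the reflection principle gives
$$
\Pr[\mu_j\ge h]\le2\binom n{k+h-1}\Big/\binom nk\le2e^{-h(h-1)/k}.
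$$
The second inequality uses $\binom n{k+i}/\binom n{k+i-1}=\frac{k-i}{k+i}\le e^{-2i/k}$ for $1\le i\le k$. Hence $\mathbb E\mu_j^2=O(n)$. By Markov's inequality, with probability at least $9/10$ we have $\frac1d\sum_j\mu_j^2\le C_1n$ for an absolute constant $C_1$.

On this event, at all times,
$$
\|w\|_2\le60\eta\max\{\sqrt{C_1n},\,2\}+2\eta\le\tfrac18,
$$
provided that $c_1$ is small enough and $C_0$ is large enough. Every nudge has norm at most $\eta$, so Lemma B.1 permits it by the Cauchy–Schwarz inequality. Assumption 1 holds with $W=1$.

Theorem 5.2 now gives the bound $\Omega(\min\{nd,\,n^2\sqrt d\})$, and $n=\Theta(T/R)$. ∎

### B.6 Proof of Theorem 5.6

Take $\theta=40\eta$ and $\alpha=\theta/n$, with $n$ as in Lemma B.2. By leaving coordinates unused, we may replace $d$ with
$$
d'=\min\Big\{d,\ \Big\lfloor\frac{c_0^2W^2T}{1600R}\Big\rfloor\Big\}\ge900,
$$
while keeping the value of $R$. Then (5) holds in dimension $d'$. Apply Lemma B.2 with $h=n$. Up to the shortfall, the weights equal the vector $w^\circ$ that is $2\theta$ on live coordinates and $0$ on dead ones.

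**Probe.** Given a challenge $A$, nudge by $u=\eta A/\sqrt{d'}$. The example is $\kappa A/\sqrt{d'}$, where $\kappa\in\{1,8/9\}$ depends only on the loss. The published prediction is within $\epsilon+\eta/2=\eta$ of
$$
\frac{\kappa\,w^\circ\cdot A}{\sqrt{d'}}=\frac{\kappa\theta}{\sqrt{d'}}\Big(A\cdot b+\sum_jA_j\Big).
$$
This gives $A\cdot b$ to error $9\sqrt{d'}/320$, which is at most $\Delta=\sqrt{d'}/30$.

**Restore.** If the nudge had coefficient $c$, push by $-cu$. During the probe and this push, the increments to each coordinate have total magnitude at most $2\eta/\sqrt{d'}$. Live weights therefore stay above $\theta$, and they return to $2\theta$ up to the shortfall.

Dead weights stay within $2\eta/\sqrt{d'}\le\theta$ of zero. Their increments sum to the shortfall of this push, which is at most $\alpha$ in magnitude. Truncation changes them by at most $(R+1)\alpha$. So $R+2$ idle rounds return them to exactly $0$.

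**The nudges are permitted.** Throughout these rounds, $\|w-w^\circ\|_2\le3\eta\le1/16$. Also $\|w\|_\infty\le4\theta$, so $\|w\|_2\le W$.

For fixed $z$, the quantity $w^\circ\cdot A/\sqrt{d'}$ is a sum of independent random signs whose squared coefficients sum to at most $4\theta^2=6400/T$. By Hoeffding's inequality, its magnitude exceeds $1/16$ with probability $e^{-\Omega(T)}$. With probability at least $9/10$, this happens for none of $n$ challenges. In that case $|w\cdot u|\le\eta/8$ at every nudge, as Lemma B.1 requires.

**Counting queries.** Each challenge takes $2R+3\le5R$ rounds, so $M=n$ challenges fit within $12nR\le T$ rounds. The inequality $W\sqrt R\le3\sqrt T$ gives $\Delta\le n$. By Theorem 5.2, the number of queries is
$$
\Omega(nd')=\Omega\Big(\min\Big\{\frac{Td}R,\ \frac{W^2T^2}{R^2}\Big\}\Big).\qquad∎
$$
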